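# BOUNDED PENALTY PARAMETERS FOR A PROXIMAL AUGMENTED LAGRANGIAN METHOD UNDER THE QUASI-NORMALITY AND ERROR BOUND CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Fazzio, Schuverdt, and Secchin showed that a feasible accumulation point of the safeguarded augmented Lagrangian method is a KKT point, reached with bounded multiplier estimates, if it satisfies quasi-normality. Later work replaced quasi-normality by the weaker error bound condition. These results allow the penalty parameter to tend to infinity. We prove that, for a proximal variant of the method, the same constraint qualifications keep the penalty parameter bounded. We assume that the data have locally Lipschitz gradients and that the primal iterates are bounded. If a feasible accumulation point exists and the error bound holds at each such point, then all parameters are eventually constant, the dual sequence is bounded, and the KKT residual of the whole sequence tends to zero. For subanalytic data, one feasible accumulation point with an error bound is enough, and the whole primal sequence converges to it. No second-order condition, rank condition, strict complementarity, or convexity is required. The method needs no problem constants and no target accuracy, and one gradient step per subproblem suffices. If the penalty parameter does diverge, the feasible accumulation points of the iterates at which it is increased are still PAKKT points.

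**Key words.** augmented Lagrangian methods, bounded penalty parameters, quasi-normality, error bounds, global convergence

**AMS subject classifications.** 90C30, 65K05, 90C46

## 1. Introduction

We study the nonlinear program

$$\text{(P)}\qquad \min_x f(x)\quad\text{subject to}\quad x\in X=\{x\mid h(x)=0,\ g(x)\le 0\},$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$. Put $c=(h,g)$, let $Y=\mathbb R^m\times\mathbb R^p_+$ be the cone of multipliers $y=(\lambda,\mu)$, and let $\Pi$ be the projection onto $Y$. Infeasibility is measured by

$$\varphi(x)=\|\Pi(c(x))\|=\|(h(x),g(x)_+)\|.$$

The Lagrangian is $L(x,y)=f(x)+y^tc(x)$, and the Powell–Hestenes–Rockafellar (PHR) augmented Lagrangian is

$$L_\rho(x,y)=f(x)+\frac{1}{2\rho}\left(\|\Pi(y+\rho c(x))\|^2-\|y\|^2\right).\tag{1}$$

The safeguarded augmented Lagrangian method [1] computes an approximate stationary point $x^k$ of $L_{\rho_k}(\cdot,\bar y^k)$, where $\bar y^k$ lies in a fixed box, and forms the estimate $y^k=\Pi(\bar y^k+\rho_kc(x^k))$. It increases $\rho_k$ unless feasibility and complementarity have improved by a fixed factor. Andreani, Fazzio, Schuverdt, and Secchin [2] analyzed this method through the *positive approximate KKT* (PAKKT) condition and its companion constraint qualification (CQ), called PAKKT-regular. Their main result is our starting point.

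**THEOREM 1.1** (see [2, Theorem 4.1 and Corollaries 4.2 and 4.8]). *A feasible accumulation point $x^*$ of the safeguarded method is a PAKKT point. It is a KKT point if it is PAKKT-regular, in particular if it satisfies quasi-normality. Under quasi-normality, $\{y^k\}$ is bounded along every subsequence on which $x^k\to x^*$.*

Both conclusions have since been obtained under their weakest hypotheses. The best possible guarantee on the limit points was characterized in [3]. Boundedness of the multiplier estimates was extended to relaxed quasi-normality in [5]. For constraints with locally Lipschitz gradients, it was shown in [4] that the weakest CQ ensuring this boundedness is the *error bound condition* at $x^*$: for some $\kappa>0$,

$$\operatorname{dist}(x,X)\le\kappa\,\varphi(x)\quad\text{for all $x$ near $x^*$}.\tag{2}$$

See [16] for composite objectives and [8] for safeguards that are allowed to grow.

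These global results do not bound $\rho_k$. Yet avoiding large penalties, and the ill-conditioned subproblems they produce, is the main reason for using multipliers. It is suggested in [2, section 4.2] that bounded multipliers should help to keep $\rho_k$ constant, but they are not sufficient. Consider the following problem, of a kind familiar from the classical literature on multiplier methods:

$$\min_x\ x_1^4+x_1x_2\quad\text{subject to}\quad x_2=0.\tag{3}$$

The origin is its only KKT point, and the linear independence CQ (LICQ) holds. The Hessian of $L_\rho(\cdot,y)$ has determinant $12\rho x_1^2-1$. Hence local minimizers of the subproblems can approach the solution only if $\rho_k\to\infty$, however the multipliers are chosen.

Existing results on bounded penalties use additional structure. The local theory requires second-order sufficiency [1, 9, 13] or noncritical multipliers [15]. Proximal and linearized methods work with a bounded penalty for convex problems [22], for polyhedral constraints [24], and for constraint Jacobians of uniformly full rank [11, 19]. The closest work that we know is that of Zhu and Li [25]. They use a fixed, sufficiently large penalty and a feasible starting point, and treat inequality constraints under a uniform Mangasarian–Fromovitz condition. They obtain approximate KKT points by regularizing the dual update with a weight matched to the required accuracy. Without this regularization they assume LICQ and strict complementarity. See also [18] for complexity bounds for an accelerated method with a constant penalty.

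We show that the CQ of Theorem 1.1, and even (2), is enough to bound the penalty once the method is suitably modified. For Algorithm 1 below, assuming locally Lipschitz gradients and bounded primal iterates, we prove the following.

- Either all parameters are eventually constant and the KKT residual of the whole sequence tends to zero, or the penalty is increased infinitely often. In the second case, every feasible accumulation point of the iterates at which it is increased is a PAKKT point that violates (2) (Theorem 4.3).
- The first case occurs if a feasible accumulation point exists and each such point satisfies quasi-normality or (2) (Corollary 4.4).
- For subanalytic data, such as polynomial or real analytic data, one feasible accumulation point satisfying (2) forces the first case, and the whole primal sequence converges to it (Theorem 4.6).

Redundant equality constraints and unbounded multiplier sets are allowed. We know of no earlier augmented Lagrangian method whose parameters all stabilize under quasi-normality or (2), without further structure.

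The algorithm is Rockafellar's proximal method of multipliers [22] with a safeguard and two tests. One test decides when to move the proximal center, and the other decides when to increase the penalty. Its ingredients have clear precedents. Holding the center fixed until a test is passed is the null step of bundle methods [17], and our test is a relative error criterion in the spirit of [23]. Potential functions that combine primal descent with dual ascent appear in [24, 25]. The reason why the penalty stops growing comes from exact penalty methods (see, e.g., [12]), which solve nonsmooth subproblems. Here the nonsmooth penalty function enters only the tests, and every step is taken on the smooth function (1).

Section 2 introduces the merit function and the points at which the penalty is increased. Section 3 relates these points to the PAKKT condition and to known CQs. Section 4 contains the algorithm and its analysis, and section 5 concludes.

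**Notation.**

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $v_+$ is the componentwise positive part of $v$.
- The columns of $\nabla c(x)$ are the constraint gradients.
- In the proofs, $C$ is a positive constant that does not depend on the iteration and may change from line to line.

## 2. The merit function and its stalled points

For $\rho>0$ we define the safeguarding set $B_\rho=\{y\in Y\mid\|y\|\le\rho\}$, and the merit function and gap

$$P_\rho(x)=f(x)+\rho\left(\varphi(x)+\tfrac12\varphi(x)^2\right),\qquad \Gamma_\rho(x,y)=P_\rho(x)-L_\rho(x,y).\tag{4}$$

Outside $X$ the functions $\varphi$ and $P_\rho$ are continuously differentiable, with

$$\nabla\varphi(x)=\nabla c(x)\frac{\Pi(c(x))}{\varphi(x)},\qquad \nabla P_\rho(x)=\nabla f(x)+\rho(1+\varphi(x))\nabla\varphi(x).\tag{5}$$

**DEFINITION 2.1.** *A point $x$ is* $\rho$-stalled *if $x\notin X$ and $\|\nabla P_\rho(x)\|\le1/\rho$.*

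Our method increases the penalty only at stalled points. The next lemma connects $P_\rho$ with the usual multiplier update. Recall that $\nabla_xL_\rho(x,\bar y)=\nabla_xL(x,\Pi(\bar y+\rho c(x)))$.

**LEMMA 2.2.** *Let $x\in\mathbb R^n$ and $\bar y\in B_\rho$. Put $y=\Pi(\bar y+\rho c(x))$, and let $\bar y^+$ be the projection of $y$ onto $B_\rho$. Then, for every $u\in\mathbb R^n$,*

$$L_\rho(u,\bar y)-L_\rho(x,\bar y)\ge L(u,y)-L(x,y),\tag{6}$$

$$L_\rho(u,\bar y^+)-L_\rho(x,\bar y)\ge L(u,y)-L(x,y)+\frac{\|\bar y^+-\bar y\|^2}{2\rho}.\tag{7}$$

*Moreover, $P_\rho(x)=\max_{w\in B_\rho}L_\rho(x,w)$ and*

$$0\le y^t\big(\Pi(c(x))-c(x)\big)\le\Gamma_\rho(x,\bar y)\le(2+\|c(x)\|)\,\|\bar y^+-\bar y\|.\tag{8}$$

*If $x\notin X$, then also*

$$\varphi(x)\,\|\nabla P_\rho(x)-\nabla_xL_\rho(x,\bar y)\|^2\le2\rho\,\|\nabla c(x)\|^2\,\Gamma_\rho(x,\bar y).\tag{9}$$

*Proof.* Completing the square gives, for all $u$ and $w$,

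$$L_\rho(u,w)=\max_{v\in Y}\left\{L(u,v)-\frac{\|v-w\|^2}{2\rho}\right\},\tag{10}$$

with the maximum attained at $v=\Pi(w+\rho c(u))$. The choice $v=y$ is therefore optimal at $(x,\bar y)$ and gives a lower bound at every other pair. This proves (6). It also proves (7), because $\|y-\bar y\|^2\ge\|y-\bar y^+\|^2+\|\bar y^+-\bar y\|^2$.

Write $b=\Pi(c(x))$ and $\varphi=\|b\|$. From (10) and the inequality $y^tb-\|y-\bar y\|^2/(2\rho)\le\bar y^tb+\rho\varphi^2/2$ we obtain

$$\Gamma_\rho(x,\bar y)\ge y^t(b-c(x))+(\rho\varphi-\bar y^tb).\tag{11}$$

Both terms on the right are nonnegative, which gives the first two inequalities in (8).

Let $w=\rho b/\varphi$ if $\varphi>0$, and $w=0$ otherwise. Then $w\in B_\rho$ and $\Pi(w+\rho c(x))=w+\rho b$, so (1) gives $L_\rho(x,w)=P_\rho(x)$. This proves the formula for $P_\rho$.

By (10), $L_\rho(x,\cdot)$ is concave, and its gradient at $\bar y$ is $(y-\bar y)/\rho$. Hence

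$$\rho\,\Gamma_\rho(x,\bar y)\le(y-\bar y)^t(w-\bar y)=(y-\bar y^+)^t(w-\bar y^+)+(\bar y^+-\bar y)^t(w-\bar y^+)+(y-\bar y)^t(\bar y^+-\bar y).$$

The first term on the right is nonpositive by the projection property. Since $\|w-\bar y^+\|\le2\rho$ and $\|y-\bar y\|\le\rho\|c(x)\|$, the last inequality in (8) follows.

Finally, let $x\notin X$. By (5), $\nabla P_\rho(x)=\nabla_xL_\rho(x,w)$. As $\Pi$ is nonexpansive,

$$\|\nabla P_\rho(x)-\nabla_xL_\rho(x,\bar y)\|\le\|\nabla c(x)\|\,\|w-\bar y\|.$$

Using $\|\bar y\|\le\rho=\|w\|$ and (11), we have $\varphi\|w-\bar y\|^2\le2\rho(\rho\varphi-\bar y^tb)\le2\rho\,\Gamma_\rho(x,\bar y)$. This gives (9). ∎

## 3. Relations

### 3.1. Relation with the PAKKT condition

**DEFINITION 3.1** (see [2]). *A point $x^*\in X$ is a* PAKKT point *if there are $x^k\to x^*$ and $y^k=(\lambda^k,\mu^k)\in Y$ such that $\nabla_xL(x^k,y^k)\to0$, $\min\{-g(x^k),\mu^k\}\to0$, and $y^k_ic_i(x^k)>0$ for each $i$ with $\lim_k|y_i^k|/\|(1,y^k)\|_\infty>0$.*

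Every KKT point is a PAKKT point [2, Lemma 2.6], and every PAKKT-regular PAKKT point is a KKT point [2, Theorem 2.4].

**THEOREM 3.2.** *Let $u^k$ be $\rho_k$-stalled, with $u^k\to x^*$ and $\rho_k\to\infty$. If $x^*\notin X$, then $\nabla\varphi(x^*)=0$. If $x^*\in X$, then $x^*$ is a PAKKT point.*

*Proof.* For the first claim, divide $\nabla P_{\rho_k}(u^k)$ by $\rho_k$ and pass to the limit in (5).

For the second, take $y^k=(\lambda^k,\mu^k)=\rho_k(1+1/\varphi(u^k))\,\Pi(c(u^k))$. Then $\nabla_xL(u^k,y^k)=\nabla P_{\rho_k}(u^k)\to0$ and $\min\{-g(u^k),\mu^k\}=-g(u^k)_+\to0$. Also, $y_i^kc_i(u^k)>0$ whenever $y^k_i\ne0$. It remains to take a tail of a subsequence on which the ratios in Definition 3.1 converge. ∎

### 3.2. Relations with known CQs

The error bound condition is exactly the CQ that excludes stalled points. The equivalence of the first two items below is known in the form of a Polyak–Łojasiewicz inequality for $\varphi^2$; see [4]. We include a short proof.

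**THEOREM 3.3.** *For $x^*\in X$ the following are equivalent.*

1. *The error bound (2) holds at $x^*$.*
2. *There are $a>0$ and a neighborhood $U$ of $x^*$ such that $\|\nabla\varphi\|\ge a$ on $U\setminus X$.*
3. *For every continuously differentiable $f$, there are $R>0$ and a neighborhood of $x^*$ that contains no $\rho$-stalled point for any $\rho\ge R$.*

*Proof.* Assume item 1. Let $x\notin X$ be close to $x^*$, let $\hat x$ be a point of $X$ nearest to $x$, and put $v=\Pi(c(x))/\varphi(x)$. Then $v^tc(x)=\varphi(x)$ and $v^tc(\hat x)\le0$. By the continuity of $\nabla c$,

$$\varphi(x)\le v^t(c(x)-c(\hat x))\le\left(\|\nabla\varphi(x)\|+\frac1{2\kappa}\right)\|x-\hat x\|\le\left(\kappa\|\nabla\varphi(x)\|+\frac12\right)\varphi(x).$$

Thus item 2 holds with $a=1/(2\kappa)$.

Assume item 2. For $x$ close to $x^*$, let $u$ minimize $\varphi+(a/2)\|\cdot-x\|$ over $\mathbb R^n$. Then $\|u-x\|\le2\varphi(x)/a$, so $u\in U$. If $u\notin X$, minimality gives $\|\nabla\varphi(u)\|\le a/2$, which is impossible. Hence $u\in X$, and item 1 holds. Item 3 also holds, since $\|\nabla P_\rho\|\ge\rho a-\|\nabla f\|$ on $U\setminus X$.

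If item 2 fails, there are infeasible points $u^j\to x^*$ with $\nabla\varphi(u^j)\to0$. Take $f=\|\cdot-x^*\|^2$. Given any $R$, formula (5) shows that, for all large $j$, the point $u^j$ is $\rho$-stalled for every $\rho\in(0,R]$. So item 3 fails. ∎

**DEFINITION 3.4** (see [14]). *A point $x^*\in X$ satisfies* quasi-normality *if there is no nonzero $y\in Y$ with the following properties: $\nabla c(x^*)y=0$; $y$ vanishes on the inactive constraints; and every neighborhood of $x^*$ contains a point $x$ with $y_ic_i(x)>0$ for all $i$ such that $y_i\neq0$.*

The next implication is also known; see [20].

**COROLLARY 3.5.** *Quasi-normality implies the error bound condition.*

*Proof.* If (2) fails, take the points $u^j$ from the end of the previous proof. Any accumulation point of the unit vectors $\Pi(c(u^j))/\varphi(u^j)$ has the three properties in Definition 3.4. ∎

## 4. Global convergence with bounded penalty parameters

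Throughout this section, *$\nabla f$ and $\nabla c$ are locally Lipschitz*. The method keeps a center $z^k$ and approximately solves the subproblem

$$\min_x\ L_{\rho_k}(x,\bar y^k)+\frac{\sigma_k}2\|x-z^k\|^2.$$

The weight $\sigma_k$ is found by backtracking, using the linearization error

$$E(u;x,y)=L(u,y)-L(x,y)-\nabla_xL(x,y)^t(u-x).$$

---

**Algorithm 1** Proximal augmented Lagrangian method with a test on the center.

Choose $\gamma>1$, $\rho_1>0$, $\sigma_0>0$, $x^0\in\mathbb R^n$, and $\bar y^1\in B_{\rho_1}$. Put $z^1=x^0$, $y^0=\bar y^1$, and $k=1$.

**Step 1.** (Penalty parameter.) If $z^k$ is $\rho_k$-stalled, set $\rho_{k+1}=\gamma\rho_k$, $(x^k,y^k,\sigma_k)=(x^{k-1},y^{k-1},\sigma_{k-1})$, and $(z^{k+1},\bar y^{k+1})=(z^k,\bar y^k)$, and go to Step 5. Otherwise set $\rho_{k+1}=\rho_k$.

**Step 2.** (Subproblem.) Find $\sigma_k$ and $x^k$ such that the vectors

$$y^k=\Pi(\bar y^k+\rho_kc(x^k)),\quad d^k=x^k-z^k,\quad s^k=x^k-x^{k-1},\quad e^k=\nabla_xL(x^k,y^k)+\sigma_kd^k$$

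satisfy

$$\|d^k\|\le1,\qquad\|e^k\|\le\frac{\sigma_k}8\|s^k\|,\tag{12a}$$

$$E(z^k;x^k,y^k)\ge-\frac{\sigma_k}4\|d^k\|^2,\tag{12b}$$

$$E(x^k;x^{k-1},y^{k-1})\ge-\frac{\sigma_k}4\|s^k\|^2.\tag{12c}$$

To do so, start from $\sigma_k=\max\{\sigma_{k-1},\rho_k\}$, try finitely many candidates for $x^k$, and double $\sigma_k$ and repeat if none passes. Before each doubling, the candidates tried must include

$$x^k=z^k-\frac1{\sigma_k}\nabla_xL_{\rho_k}(x^{k-1},\bar y^k).\tag{13}$$

**Step 3.** (Multipliers.) Let $\bar y^{k+1}$ be the projection of $y^k$ onto $B_{\rho_k}$.

**Step 4.** (Center.) Let $\Gamma_k=\Gamma_{\rho_k}(x^k,\bar y^k)$. If

$$\Gamma_k+\frac{\|e^k\|^2}{\sigma_k}\le\frac{\sigma_k}4\|d^k\|^2,\tag{14}$$

call the iteration *accepted* and set $z^{k+1}=x^k$. Otherwise set $z^{k+1}=z^k$.

**Step 5.** Increase $k$ by one and return to Step 1.

---

The vector $e^k$ is the gradient of the subproblem at $x^k$, and (13) is one gradient step on the subproblem from $x^{k-1}$. Other candidates may come from any unconstrained solver. The multipliers are updated after every subproblem, whether or not the center moves.

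We denote by $K$ the set of iterations at which the penalty is increased.

**LEMMA 4.1.** *Step 2 always terminates. If $K$ is finite and $\{z^k\}$ is bounded, then $\{x^k\}$ and $\{y^k\}$ are bounded and $\sigma_k$ is eventually constant.*

*Proof.* Let $D$ be a closed ball containing $x^{k-1}$ and the unit ball around $z^k$. Let $R\ge\max\{\rho_k,\|y^{k-1}\|\}$ and $R'=R(1+\max_D\|c\|)$. There is $\Lambda>0$, depending only on $D$ and $R$, that bounds

- the norm and the Lipschitz constant on $D$ of $\nabla_xL_\rho(\cdot,\bar y)$, for all $\rho\le R$ and $\bar y\in B_\rho$;
- the Lipschitz constant on $D$ of $\nabla_xL(\cdot,y)$, for all $\|y\|\le R'$.

Suppose that $\sigma_k\ge8\Lambda$ and that $x^k$ is given by (13). Then $\|d^k\|\le1$, so $x^k\in D$ and $\|y^k\|\le R'$. Since

$$e^k=\nabla_xL_{\rho_k}(x^k,\bar y^k)-\nabla_xL_{\rho_k}(x^{k-1},\bar y^k),$$

(12a) holds. The bound $|E(u;x,y)|\le\Lambda\|u-x\|^2/2$ gives (12b) and (12c). So the search ends.

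Under the additional hypotheses, $\{x^k\}$ is bounded by (12a), and hence so is $\{y^k\}$. One choice of $D$ and $R$ then serves for all $k$, so $\{\sigma_k\}$ is bounded. For large $k$ it can change only by doubling, so it is eventually constant. ∎

**LEMMA 4.2.** *At every accepted iteration,*

$$P_{\rho_k}(z^{k+1})\le P_{\rho_k}(z^k)-\frac{\sigma_k}4\|d^k\|^2.\tag{15}$$

*If $K$ is infinite and $\{z^k\}$ is bounded and has a feasible accumulation point, then $\varphi(z^k)\to0$.*

*Proof.* We use $P_{\rho_k}\ge L_{\rho_k}(\cdot,\bar y^k)$, (6), (12b), and $\nabla_xL(x^k,y^k)=e^k-\sigma_kd^k$ to obtain

$$P_{\rho_k}(z^k)\ge L_{\rho_k}(x^k,\bar y^k)-(e^k)^td^k+\frac{3\sigma_k}4\|d^k\|^2\ge P_{\rho_k}(x^k)-\Gamma_k-\frac{\|e^k\|^2}{\sigma_k}+\frac{\sigma_k}2\|d^k\|^2.$$

Now (14) gives (15).

Let $f_0$ be a lower bound of $\{f(z^k)\}$, and put

$$\theta_k=\frac{P_{\rho_k}(z^k)-f_0}{\rho_k}=\frac{f(z^k)-f_0}{\rho_k}+\varphi(z^k)+\frac12\varphi(z^k)^2.$$

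By (15) and Step 1, $\theta_k$ is nonincreasing. Under the stated hypotheses it tends to zero along a subsequence. Hence $\varphi(z^k)\le\theta_k\to0$. ∎

The monotonicity of $\theta_k$ also shows that $\{z^k\}$ is bounded whenever $f$ is bounded below and $\varphi$ has bounded sublevel sets.

We can now prove the main result. It is stated in terms of the KKT residual

$$r(x,y)=\|\nabla_xL(x,y)\|+\varphi(x)+\sum_i|y_ic_i(x)|,\qquad y\in Y.$$

**THEOREM 4.3.** *Suppose that $\nabla f$ and $\nabla c$ are locally Lipschitz and that the sequence $\{z^k\}$ generated by Algorithm 1 is bounded.*

1. *If $K$ is finite, then $\rho_k$ and $\sigma_k$ are eventually constant, $\{y^k\}$ is bounded, $x^k-z^k\to0$, and*
$$\sum_kr(x^k,y^k)^4<\infty.$$
*In particular, every accumulation point of $\{(z^k,y^k)\}$ is a KKT pair of* (P).
2. *If $K$ is infinite, then every accumulation point of $\{z^k\}_{k\in K}$ is either an infeasible stationary point of $\varphi$ or a PAKKT point at which the error bound (2) fails.*

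*Proof.* Item 2 follows from Theorems 3.2 and 3.3.

Let $K$ be finite. By Lemma 4.1 all the sequences are bounded, and we may restrict attention to large $k$, for which $k\notin K$, $\rho_k=\rho$, and $\sigma_k=\sigma$. Put

$$q_k=L_\rho(x^k,\bar y^k)+\frac\sigma2\|d^k\|^2,\qquad a_k=\frac{\|\bar y^{k+1}-\bar y^k\|^2}{2\rho}.$$

*A potential function.* By (7), and by (12c) at iteration $k+1$,

$$L_\rho(x^{k+1},\bar y^{k+1})-L_\rho(x^k,\bar y^k)\ge a_k+(e^k-\sigma d^k)^ts^{k+1}-\frac\sigma4\|s^{k+1}\|^2.$$

If iteration $k$ is not accepted, then $d^{k+1}=d^k+s^{k+1}$, and therefore

$$q_{k+1}-q_k\ge a_k+(e^k)^ts^{k+1}+\frac\sigma4\|s^{k+1}\|^2.\tag{16}$$

If it is accepted, then $d^{k+1}=s^{k+1}$. In this case (16) holds after subtracting from its right-hand side the quantity

$$\sigma(d^k)^ts^{k+1}+\frac\sigma2\|d^k\|^2\le\frac\sigma{16}\|s^{k+1}\|^2+\frac{9\sigma}2\|d^k\|^2\le\frac\sigma{16}\|s^{k+1}\|^2+18\big(P_\rho(z^k)-P_\rho(z^{k+1})\big),$$

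where we used (15). By (12a), $(e^k)^ts^{k+1}\ge-\frac\sigma{16}(\|s^k\|^2+\|s^{k+1}\|^2)$. So in both cases

$$q_{k+1}-q_k\ge a_k+\frac\sigma8\|s^{k+1}\|^2-\frac\sigma{16}\|s^k\|^2-18\big(P_\rho(z^k)-P_\rho(z^{k+1})\big).$$

Thus the bounded sequence $\Psi_k=18P_\rho(z^k)-q_k+\frac\sigma{16}\|s^k\|^2$ satisfies

$$\Psi_k-\Psi_{k+1}\ge a_k+\frac\sigma{16}\|s^{k+1}\|^2.$$

Summing, and using (8) and (12a), we obtain

$$\sum_k\Gamma_k^2<\infty,\qquad\sum_k\|e^k\|^2<\infty.\tag{17}$$

*Stationarity.* By (15), $\|d^k\|^2$ is summable over the accepted iterations. At the other iterations, $\sigma\|d^k\|^2/4<\Gamma_k+\|e^k\|^2/\sigma$. With (17), this gives

$$\sum_k\|d^k\|^4<\infty,\qquad\sum_k\|\nabla_xL(x^k,y^k)\|^4=\sum_k\|e^k-\sigma d^k\|^4<\infty.\tag{18}$$

*Feasibility and complementarity.* The functions $\varphi$, $\Gamma_\rho(\cdot,\bar y)$, and $\nabla_xL_\rho(\cdot,\bar y)$ are Lipschitz on bounded sets, uniformly in $\bar y\in B_\rho$. So (18) gives $\|\nabla_xL_\rho(z^k,\bar y^k)\|\le1/(2\rho)$ for large $k$.

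Since $z^k$ is not stalled, either $\varphi(z^k)=0$ or $\|\nabla P_\rho(z^k)\|>1/\rho$. In the second case we apply (9) at $(z^k,\bar y^k)$. In either case,

$$\varphi(z^k)\le8\rho^3\|\nabla c(z^k)\|^2\,\Gamma_\rho(z^k,\bar y^k)\le C(\Gamma_k+\|d^k\|).$$

It follows that $\varphi(x^k)\le C(\Gamma_k+\|d^k\|)$. Finally, (8) yields

$$\sum_i|y_i^kc_i(x^k)|\le\|y^k\|\varphi(x^k)+(y^k)^t\big(\Pi(c(x^k))-c(x^k)\big)\le C(\Gamma_k+\|d^k\|).$$

Item 1 now follows from (17) and (18). ∎

In both cases of Theorem 4.3, the feasible points obtained are PAKKT points, and hence KKT points if they are PAKKT-regular. This is the guarantee of Theorem 1.1. Under quasi-normality we obtain more.

**COROLLARY 4.4.** *Under the hypotheses of Theorem 4.3, suppose that $\{z^k\}$ has a feasible accumulation point and that each of its feasible accumulation points satisfies (2), for instance because it satisfies quasi-normality. Then the penalty parameter is bounded and all the conclusions of item 1 hold.*

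*Proof.* If $K$ were infinite, Lemma 4.2 would give $\varphi(z^k)\to0$. An accumulation point of $\{z^k\}_{k\in K}$ would then be feasible and would violate (2), contrary to the hypothesis. ∎

When $K$ is finite, summability gives $\min_{j\le k}r(x^j,y^j)=o(k^{-1/4})$. If only the candidate (13) is used, the method eventually becomes an explicit primal-dual recursion with constant step sizes. The growth of the penalty has therefore not been transferred to another parameter or to the cost of a subproblem.

### 4.1. Strength of the result and role of the hypotheses

*Example* 1 (comparison with the safeguarded method). We return to problem (3). If $x$ were $\rho$-stalled with $\rho\ge2$, the second component of $\nabla P_\rho(x)$ would give

$$|x_1|\ge\rho(1+|x_2|)-1/\rho\ge1+|x_2|.$$

The first component would then satisfy $|4x_1^3+x_2|\ge4$, a contradiction. So $\rho_k\le\max\{\rho_1,2\gamma\}$.

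Since $P_\rho$ is coercive, (15) shows that the centers are bounded. By Theorem 4.3, Algorithm 1 converges to the origin from every starting point, with eventually constant parameters. The safeguarded method with locally minimized subproblems needs $\rho_k\ge1/(12(x_1^k)^2)$.

*Example* 2 (Hölder continuous gradients). Let $0<\alpha<1$, and minimize $-|x|^{1+\alpha}$ subject to $x=0$. If $\rho+\sigma\le R$, then $L_\rho(\cdot,y)+\frac\sigma2(\cdot-z)^2$ is strictly concave on a neighborhood of the origin that depends only on $R$ and $\alpha$. Local minimizers of proximal subproblems with bounded parameters thus stay away from the solution, although LICQ holds. This explains the assumption of Lipschitz gradients.

The error bound is necessary for our penalty rule in a locally uniform sense. Suppose that it fails at $x^*$, and take $f=\|\cdot-x^*\|^2$. For every $R$, the proof of Theorem 3.3 provides starting points arbitrarily close to $x^*$ from which Algorithm 1 raises the penalty above $R$ before the center moves.

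### 4.2. Convergence of the sequence generated by the method

Corollary 4.4 asks for a CQ at all feasible accumulation points. For subanalytic data, which include real analytic and semialgebraic data, one point suffices. We need the following form of the Łojasiewicz inequality, in which $\partial$ is the limiting subdifferential [21].

**THEOREM 4.5** (see [10, Theorem 3.1]). *Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be subanalytic, with a closed domain on which it is continuous, and let $x^*\in\operatorname{dom}F$. There are $\vartheta\in[1/2,1)$ and $C>0$ such that $|F(u)-F(x^*)|^\vartheta\le C\|v\|$ for all $u$ near $x^*$ and all $v\in\partial F(u)$.*

The result is stated in [10] at critical points and with $\vartheta\in[0,1)$. It is immediate at other points, and the exponent can always be increased.

We apply it to $\varphi$, to $P_\rho$, and to $f+\iota_X$, where $\iota_X$ is the indicator function of $X$. These are subanalytic when $f$ and $c$ are. Applying the inequality to the infeasibility measure is an idea of [6], and the last step of the proof adapts the finite length argument of [7]. The additional observation is that (2) makes the inequality for $P_\rho$ uniform in $\rho$.

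**THEOREM 4.6.** *Under the hypotheses of Theorem 4.3, suppose that $f$ and $c$ are subanalytic, and let $x^*$ be an accumulation point of $\{z^k\}$.*

1. *If $x^*$ is feasible and satisfies (2), in particular if it satisfies quasi-normality, then $K$ is finite.*
2. *If $K$ is finite, then $\{z^k\}$ and $\{x^k\}$ converge to $x^*$, which is a KKT point.*

*Proof.* We treat two cases together:

(a) $K$ is finite, so that $x^*$ is a KKT point by Theorem 4.3;

(b) $K$ is infinite, and $x^*$ is feasible and satisfies (2).

We show that $z^k\to x^*$ in both cases. This proves item 2, since $x^k-z^k\to0$ in case (a). It also proves item 1, since convergence in case (b) contradicts item 2 of Theorem 4.3.

Call iteration $k$ a *move* if $z^{k+1}\ne z^k$. We may assume that there are infinitely many moves. Put $f^*=f(x^*)$ and $t_k=P_{\rho_k}(z^k)-f^*$.

*The sequence $\{t_k\}$ converges.* It is bounded below, and $t_{k+1}\le t_k$ for $k\notin K$. This settles case (a).

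In case (b), $\varphi(z^k)\to0$ by Lemma 4.2. Apply Theorem 4.5 to $\varphi$ at the accumulation points of $\{z^k\}$, which form a compact subset of $X$. A finite cover gives $\beta\in[1/2,1)$ such that, for large $k\in K$,

$$\varphi(z^k)^\beta\le C\|\nabla\varphi(z^k)\|\le C/\rho_k.$$

The last inequality follows from (5), because $z^k$ is stalled. Hence $t_{k+1}-t_k\le C\rho_k^{1-1/\beta}$ for these $k$. As $\rho_k$ grows geometrically along $K$, the increases of $t_k$ are summable, and $\{t_k\}$ converges.

In both cases, (15) and $\sigma_k\ge\rho_1$ now give $z^{k+1}-z^k\to0$.

*A uniform inequality.* We claim that there are $\delta>0$, $\vartheta\in[1/2,1)$, and $k_0$ with the following two properties for $k\ge k_0$. First, $k\notin K$ whenever $\|z^k-x^*\|\le\delta$. Second, if $G$ is smooth and $u$ is a local minimizer of $P_{\rho_k}+G$ with $\|u-x^*\|\le2\delta$, then

$$\min\{1,|P_{\rho_k}(u)-f^*|^\vartheta\}\le C\|\nabla G(u)\|,\tag{19}$$

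with $C$ independent of $k$, $G$, and $u$.

In case (a), the first property is clear, and (19) follows from Theorem 4.5 for the final function $P_\rho$.

In case (b), the first property follows from Theorem 3.3. The same theorem and $\rho_k\to\infty$ give $\|\nabla G(u)\|=\|\nabla P_{\rho_k}(u)\|\ge1$ if $u\notin X$. If $u\in X$, then $u$ is a local minimizer of $f+\iota_X+G$ and $P_{\rho_k}(u)=f(u)$. So (19) follows from Theorem 4.5 for $f+\iota_X$, which does not depend on $k$. This proves the claim.

We enlarge $k_0$ so that $\|z^{k+1}-z^k\|\le\delta/3$ for $k\ge k_0$.

*An estimate at each move.* Let $k\ge k_0$ be a move with $\|x^k-x^*\|\le\delta$. We show that

$$|t_{k+1}|^\vartheta\le C\sigma_k\|d^k\|.\tag{20}$$

By (14), $\Gamma_k\le\sigma_k\|d^k\|^2/4$ and $\|\nabla_xL(x^k,y^k)\|\le\frac32\sigma_k\|d^k\|$. On the ball of radius $2\delta$ around $x^*$, the Lipschitz constant of $\nabla_xL(\cdot,y^k)$ is at most $C(1+\|y^k\|)\le C\rho_k\le C\sigma_k$. Therefore (6) and $P_{\rho_k}\ge L_{\rho_k}(\cdot,\bar y^k)$ give a constant $A>0$, independent of $k$, such that

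$$P_{\rho_k}(u)\ge P_{\rho_k}(x^k)-A\sigma_k\|d^k\|^2\quad\text{whenever }\|u-x^k\|\le\|d^k\|.$$

Let $u$ minimize $P_{\rho_k}+2A\sigma_k\|\cdot-x^k\|^2$ over this last ball. The values on its boundary exceed the value at $x^k$, so $u$ is an interior point. Also, $|P_{\rho_k}(u)-P_{\rho_k}(x^k)|\le A\sigma_k\|d^k\|^2$.

Write $\tau=\sigma_k\|d^k\|$. If $\tau$ is below a sufficiently small constant, then (19) and $1/\vartheta\le2$ give

$$|t_{k+1}|\le|P_{\rho_k}(u)-f^*|+A\tau^2/\rho_1\le C\tau^{1/\vartheta}.$$

Otherwise (20) holds because $\{t_k\}$ is bounded.

*Finite length.* Let $k_0\le i<k$ be consecutive moves with $x^i$ and $x^k$ within $\delta$ of $x^*$. The center equals $x^i$ between them, so the penalty does not change and $t_k=t_{i+1}$. Put $\Theta(t)=\operatorname{sgn}(t)|t|^{1-\vartheta}$. By (15), (20), and $\sigma_i\le\sigma_k$,

$$\Theta(t_{i+1})-\Theta(t_{k+1})\ge\frac{(1-\vartheta)(t_k-t_{k+1})}{\max\{|t_{i+1}|,|t_{k+1}|\}^\vartheta}\ge\frac{\|d^k\|^2}{C(\|d^i\|+\|d^k\|)}.$$

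The inequality $\sqrt{ab}\le a/4+b$ turns this into

$$\|d^k\|\le\frac13\|d^i\|+C\big(\Theta(t_{i+1})-\Theta(t_{k+1})\big).$$

Consequently, if $k_0\le k_1<\dots<k_l$ are successive moves and all the points $x^{k_j}$ lie within $\delta$ of $x^*$, then

$$\sum_{j=2}^l\|d^{k_j}\|\le\frac12\|d^{k_1}\|+C\big(\Theta(t_{k_1+1})-\Theta(t_{k_l+1})\big).\tag{21}$$

The right-hand side tends to zero as $k_1\to\infty$, uniformly in $l$. Since $x^*$ is an accumulation point of the centers, we can choose a move $k_1\ge k_0$ for which this right-hand side is at most $\delta/3$ and $\|x^{k_1}-x^*\|\le\delta/3$.

Then (21) gives $\|x^{k_l}-x^*\|\le2\delta/3$, so the next move also ends within $\delta$ of $x^*$. By induction, (21) holds for every $l$. The sequence $\{z^k\}$ thus has finite length and converges to its accumulation point $x^*$. ∎

## 5. Conclusions and future work

Quasi-normality and the error bound condition were known to bound the multiplier estimates of the safeguarded augmented Lagrangian method. We have shown that, for a proximal version of the method, they also bound the penalty parameter, provided that the gradients are locally Lipschitz and the iterates are bounded and have a feasible accumulation point. All parameters then become constant and the KKT residual tends to zero. The CQ is needed at all feasible accumulation points in general, and at only one for subanalytic data. Problem (3) shows that such a result cannot hold for the unmodified method when its subproblems are locally minimized.

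Two questions remain open. We proved that the dual sequence is bounded, but not that it converges. Also, the rate $o(k^{-1/4})$ is slower than the rates available when the parameters are tuned to a prescribed accuracy, as in [25]. It would be useful to know whether a less demanding test than (14) gives a faster rate while still allowing all parameters to stabilize.
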